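# A Short Proof of the Spatial Moment Bounds for the Mean Peak Age of Information in Poisson Networks with Independent Activities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the peak age of information (PAoI) in a Poisson bipolar network with Rayleigh fading, slotted ALOHA and queues without storage. Mankar, Abd-Elmagid and Dhillon used a two-step dominant system to bound all positive integer spatial moments of the temporal mean PAoI, with and without preemption. They assume that a link sees only the time-averaged activities of its interferers, and that these activities are independent across sources. Under the same assumptions, and with the exact law of the dominant-system activity, we give a short self-contained proof of both bounds. One dilation of the plane yields all the interference integrals at once, and one renewal cycle yields all the queueing quantities. We also show that independence cannot be dropped. If the time-averaged activities are coupled, and the access and arrival probabilities are below one, the first-moment bound fails at every sufficiently low density.

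**Index Terms.** Age of information, dominant system, meta distribution, Poisson bipolar network.

## I. Introduction

Monitoring applications of the Internet of Things need recent data from many sensors that share a wireless channel. The age of information (AoI) [2] measures how old the newest update at a destination is, and the PAoI [3] is its value just before a delivery. In a static network, some links permanently have worse neighbors than others. The temporal mean of the PAoI therefore varies from link to link, and its spatial moments describe how unevenly the network performs.

The main result of Mankar, Abd-Elmagid and Dhillon [1, Theorems 1 and 3] bounds these moments for non-preemptive and preemptive queues, treating the activities of the interferers as time-averaged and independent. This paper gives a simpler proof of that result.

### A. Prior Art

The single-link formulas are known. Under preemption, the system time of a delivered update is usually found by conditioning a service time to end before the next arrival [4], [5]. Discrete-time mean values appear in [6], and the transform of the preemptive PAoI appears in [7, Theorem 4]. The proof in [1] conditions on the number of replacements and sums negative binomial probabilities. Our cycle argument is a variant of standard memorylessness reasoning, and we claim no novelty for the formulas it gives.

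On the spatial side, the moments of the conditional success probability under ALOHA were found in [8] for positive integer orders and in [9] for general orders. The method applies the probability generating functional (PGFL), expands binomially, and evaluates a beta-type integral for each term. The analysis in [1] follows this method and imports the integrals from [9, Appendix A]. We keep the first two steps and replace the third.

Two ingredients of the replacement are familiar. The dilation we use is the scaling behind the closed form of the mean local delay [10], [11]. Writing $\Gamma(1+\delta)\Gamma(1-\delta)$ as a product of fading moments is also standard [12]. Our observation is that the local delay integral, which [9] recovers as a special case of the general moment formula, is a generating function for every integral in that formula.

Dominant systems for interacting queues go back to [13] and their second-degree refinement to [14]. The construction used below is that of [1]. Later work includes a fixed-point analysis of the preemptive network [15] and a study of the spatial distribution of the mean PAoI in satellite networks [16].

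### B. Contributions

We work under the two assumptions of [1], stated below as Assumptions 1 and 2.

1. We derive all integer moments of the conditional success probability from one dilation identity. No beta integral or gamma function identity is needed.
2. We obtain the mean PAoI, the activity and the preemptive system time from one renewal cycle.
3. We combine these through an explicit coupling to prove Theorems 1–3 of [1], with the same numbering, formulas and range of parameters. The inequalities concern the exact activity moments, which [1] evaluates numerically by a beta approximation.
4. We show that Assumption 2 cannot simply be removed (Proposition 1). This complement is not part of the main proof.

## II. System Model

The sources form a Poisson point process (PPP) of density $\lambda_{\rm sd}$ in the plane. Each has a destination at distance $R$ in an independent uniform direction. We add a typical link whose destination is at the origin $o$. By Slivnyak's theorem, its interferers form a PPP $\Phi$ of the same density.

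The path-loss exponent is $\alpha>2$, and $\delta=2/\alpha$. Fading gains are unit-mean exponential variables, independent across links and slots. A transmission succeeds if its signal-to-interference ratio exceeds $\beta>0$. A source holding an update transmits with probability $\xi\in(0,1]$ in each slot. The *activity* $p_{\mathbf x}\in[0,\xi]$ of the source at $\mathbf x$ is the long-run fraction of slots in which it transmits.

### A. Conditional Success Probability

**Assumption 1** (Time-averaged interference [1, Sec. II-A])**.** Given the locations and activities, a link sees each other source $\mathbf x$ transmit with probability $p_{\mathbf x}$. These events are independent across sources and slots, and independent of the fading and of the link's own arrivals and access decisions.

Conditioning on $\Phi$ will always include the activities. Given the interference $I$, an attempt succeeds with probability $e^{-\beta R^\alpha I}$. Averaging over each interferer separately gives the conditional success probability

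$$
\mu_\Phi=\prod_{\mathbf x\in\Phi}\bigl(1-p_{\mathbf x}u(\mathbf x)\bigr),\qquad u(\mathbf x)=\frac1{1+\|\mathbf x\|^\alpha/(\beta R^\alpha)}. \tag{1}
$$

For independent unit-mean exponentials $h,h'$, we have $\mathbb P[h/h'>y]=1/(1+y)$. Thus $u(\mathbf x)$ is the probability that $\mathbf x$ lies in the disc of radius $R(\beta h/h')^{1/\alpha}$ about $o$. Its integral is the mean area of this disc:

$$
c:=\int_{\mathbb R^2}u=\pi R^2\beta^\delta\,\mathbb E[h^\delta]\,\mathbb E[h^{-\delta}]=\pi R^2\beta^\delta\,\Gamma(1+\delta)\Gamma(1-\delta). \tag{2}
$$

In particular, $\sum_{\mathbf x\in\Phi}u(\mathbf x)$ is almost surely finite. Since $u<1$ away from $o$, we have $\mu_\Phi>0$ almost surely.

We use the PGFL of the PPP [12] in the following form. If the marks $p_{\mathbf x}$ are independent copies of a variable $p$, independent of the locations, then

$$
\mathbb E\prod_{\mathbf x\in\Phi}\bigl(1+g(\mathbf x,p_{\mathbf x})\bigr)=\exp\Bigl(\lambda_{\rm sd}\int_{\mathbb R^2}\mathbb E\,g(\mathbf x,p)\,{\rm d}\mathbf x\Bigr) \tag{3}
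$$

for measurable $g$ with either $-1\le g\le0$ or $g\ge0$. In the second case both sides may be infinite.

### B. Traffic Model and AoI Metric

Updates arrive at the start of each slot with probability $\lambda_{\rm a}\in(0,1]$, independently, and can be sent in that slot. Deliveries occur at the ends of slots, and the source starts empty. We put $\mathcal Z_{\rm a}=1/\lambda_{\rm a}-1$.

**Definition 1** (PAoI)**.** Let $\hat T_k\ge1$ be the number of slots that the $k$-th delivered update spends in the system. Let $Y_k$ be the time between deliveries $k-1$ and $k$. For $k\ge2$, the PAoI and the conditional mean PAoI are

$$
A_k=\hat T_{k-1}+Y_k,\qquad \bar A(\beta;\Phi)=\mathbb E[A_k\mid\Phi]. \tag{4}
$$

### C. Queue Disciplines

A source holds at most one update. An arrival at a busy source is discarded under the non-preemptive discipline (NP), and replaces the held update under the preemptive discipline (P).

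## III. AoI Under the Non-Preemptive Queue

### A. Conditional Mean PAoI

Fix $\Phi$ and put $s=\xi\mu_\Phi$. Call a slot *open* if the access decision and the channel would deliver an update held in that slot. By Assumption 1, slots are open with probability $s$, independently of one another and of the arrivals.

The deliveries cut time into independent and identically distributed (i.i.d.) cycles, which are the same under both disciplines. Cycle $k$ begins with $V_k\ge0$ idle slots. It continues with $T_k\ge1$ busy slots, from its first arrival to the first open slot at or after that arrival. Hence $Y_k=V_k+T_k$, where $V_k$ and $T_k$ are independent and

$$
\mathbb P[V_k\ge j]=(1-\lambda_{\rm a})^j,\qquad \mathbb P[T_k>j]=(1-s)^j,\qquad j\ge0. \tag{5}
$$

Their means are $\mathcal Z_{\rm a}$ and $1/s$. Without preemption $\hat T_k=T_k$, so

$$
\bar A_{\rm NP}(\beta;\Phi)=F_{\rm NP}(\mu_\Phi),\qquad F_{\rm NP}(\mu)=\mathcal Z_{\rm a}+\frac2{\xi\mu}. \tag{6}
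$$

### B. Conditional Activity

By the law of large numbers, the fraction of busy slots is $\mathbb E[T_k]/\mathbb E[Y_k]$. Under either discipline, the activity of the typical source is therefore

$$
\zeta_o=\varphi(\mu_\Phi),\qquad \varphi(\mu)=\frac{\xi}{1+\mathcal Z_{\rm a}\xi\mu}. \tag{7}
$$

**Assumption 2** (Independent activities [1, Secs. III-C and III-D])**.** The activities $p_{\mathbf x}$, $\mathbf x\in\Phi$, are i.i.d. marks, independent of the locations, with the law of the activity of a typical source.

This law may be computed self-consistently within the model, or taken from a network whose activities are dependent. The proof applies in both cases.

### C. Moments of the Meta Distribution

**Lemma 1.** *Let the $p_{\mathbf x}$ in (1) be i.i.d. marks in $[0,1]$, independent of the locations, with moments $\bar p_m$. For every integer $j$,*

$$
\mathbb E[\mu_\Phi^j]=e^{-\lambda_{\rm sd}\,c\,C(j)},\qquad C(j)=\sum_{m=1}^\infty\binom jm\binom{\delta-1}{m-1}\bar p_m, \tag{8}
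$$

*where $C(j)=-\infty$ is allowed for $j<0$.*

*Proof.* For $0\le t<1$, we have the dilation identity

$$
\frac{u(\mathbf x)}{1-t\,u(\mathbf x)}=\frac1{1-t}\,u\Bigl(\frac{\mathbf x}{(1-t)^{1/\alpha}}\Bigr), \tag{9}
$$

because both sides have reciprocal $1-t+\|\mathbf x\|^\alpha/(\beta R^\alpha)$. The dilation multiplies areas by $(1-t)^\delta$, so integrating (9) gives

$$
\sum_{m\ge1}t^{m-1}\int u^m=c\,(1-t)^{\delta-1}.
$$

Comparing coefficients,

$$
\int u^m=c\,(-1)^{m-1}\binom{\delta-1}{m-1}. \tag{10}
$$

Now apply (3) to $g=(1-pu)^j-1=\sum_{m\ge1}\binom jm(-p)^mu^m$. This sum is finite if $j\ge0$ and has nonnegative terms if $j<0$. It can therefore be integrated term by term, and (10) gives $\int\mathbb E g=-c\,C(j)$. ∎

### D. The Two-Step Comparison

- *Step 1 (dominant system).* Every activity is at most $\xi$, and $\varphi$ is nonincreasing. Whatever the dependence among the activities, (1) and (7) give

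$$
\zeta_o\le\zeta^{\rm D}:=\varphi(\mu^{\rm D}),\qquad \mu^{\rm D}:=\prod_{\mathbf x\in\Phi}\bigl(1-\xi u(\mathbf x)\bigr). \tag{11}
$$

- *Step 2 (second-degree system).* By Assumption 2, we may generate the activities by attaching to the points of $\Phi$ independent copies $(p_{\mathbf x},\zeta_{\mathbf x})$ of the pair $(\zeta_o,\zeta^{\rm D})$. Then $p_{\mathbf x}\le\zeta_{\mathbf x}$ for every $\mathbf x$, so

$$
\mu_\Phi\ge\tilde\mu:=\prod_{\mathbf x\in\Phi}\bigl(1-\zeta_{\mathbf x}u(\mathbf x)\bigr). \tag{12}
$$

Let $C^{\rm D}(j)$ be the series in (8) with $\bar p_m$ equal to $\bar p_m^{\rm D}=\mathbb E[(\zeta^{\rm D})^m]$. By Lemma 1,

$$
M_j:=\mathbb E[\tilde\mu^j]=\exp\bigl(-\pi\lambda_{\rm sd}\beta^\delta R^2\,\Gamma(1+\delta)\Gamma(1-\delta)\,C^{\rm D}(j)\bigr). \tag{13}
$$

If $\xi<1$, every $M_j$ is finite, since $\bar p^{\rm D}_m\le\xi^m$ and the coefficients in (8) grow at most polynomially in $m$. If $\xi=1$ and $M_{-b}=\infty$, the $b$-th bounds below are read as $+\infty$. We may therefore assume in the proofs that $M_{-b}<\infty$. As $\tilde\mu\le1$, all $M_j$ with $j\ge-b$ are then finite.

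### E. Moments of $\bar A_{\rm NP}(\beta;\Phi)$

**Theorem 1.** *Under Assumptions 1 and 2, for every integer $b\ge1$,*

$$
\mathbb E\bigl[\bar A_{\rm NP}(\beta;\Phi)^b\bigr]\le P_b^{\rm NP}:=\sum_{n=0}^b\binom bn\mathcal Z_{\rm a}^{b-n}\,2^n\xi^{-n}M_{-n}, \tag{14}
$$

*with $M_j$ given by (13).*

*Proof.* The function $F_{\rm NP}$ is decreasing, so (6) and (12) bound the left side by $\mathbb E[F_{\rm NP}(\tilde\mu)^b]$. By the binomial theorem, this equals $P_b^{\rm NP}$. ∎

The dilation identity also turns the infinite series behind (14) into finite sums.

**Corollary 1.** *Suppose that $\xi$ and $\lambda_{\rm a}$ are not both $1$, and write $\zeta=\zeta^{\rm D}$. For every integer $n\ge1$,*

$$
C^{\rm D}(-n)=\sum_{m=1}^n\binom nm\binom{\delta-1}{m-1}\mathbb E\bigl[(-\zeta)^m(1-\zeta)^{\delta-m}\bigr]. \tag{15}
$$

*If Assumptions 1 and 2 hold and $M_{-2}<\infty$, the variance of $\bar A_{\rm NP}(\beta;\Phi)$ is at most $4\xi^{-2}(M_{-2}-M_{-1}^2)$.*

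*Proof.* See Appendix A. ∎

## IV. AoI Under the Preemptive Queue

Preemption does not alter the cycles, so (5), (7), (12) and (13) remain valid. Only $\hat T_k$ changes.

### A. Conditional Mean PAoI

Put $q(\mu)=1-(1-\lambda_{\rm a})(1-\xi\mu)$.

**Lemma 2.** *Under Assumption 1 and preemption, given $\Phi$, the time $\hat T_k$ is geometric on $\{1,2,\dots\}$ with parameter $q(\mu_\Phi)$.*

*Proof.* Look backward from the delivery. We have $\hat T_k>j$ exactly when $T_k>j$ and the last $j$ busy slots contain no arrival. Arrivals after the first busy slot play no part in determining $V_k$ and $T_k$, so they remain independent Bernoulli trials given these variables. Hence

$$
\mathbb P[\hat T_k>j]=(1-s)^j(1-\lambda_{\rm a})^j=\bigl(1-q(\mu_\Phi)\bigr)^j. \tag{16}
$$

∎

**Theorem 2.** *Under Assumption 1 and preemption, let $s=\xi\mu_\Phi$ and $q=q(\mu_\Phi)$. Whenever $e^t\max(1-\lambda_{\rm a},1-s)<1$,*

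$$
\mathbb E[e^{tA_k}\mid\Phi]=\frac{\lambda_{\rm a}\,s\,q\,e^{2t}}{(1-(1-\lambda_{\rm a})e^t)(1-(1-s)e^t)(1-(1-q)e^t)}. \tag{17}
$$

*Moreover,*

$$
\bar A_{\rm P}(\beta;\Phi)=F_{\rm P}(\mu_\Phi),\qquad F_{\rm P}(\mu)=\mathcal Z_{\rm a}+\frac1{\xi\mu}+\frac1{q(\mu)}. \tag{18}
$$

*Proof.* In $A_k=\hat T_{k-1}+V_k+T_k$, the first term belongs to the previous cycle, so the three terms are independent. Their laws are the geometric laws (5) and (16). Multiply their transforms and add their means. ∎

### B. Moments of $\bar A_{\rm P}(\beta;\Phi)$

**Theorem 3.** *Under Assumptions 1 and 2, for every integer $b\ge1$,*

$$
\mathbb E\bigl[\bar A_{\rm P}(\beta;\Phi)^b\bigr]\le P_b^{\rm P}:=\sum_{l+m+n=b}\binom b{l,m,n}\mathcal Z_{\rm a}^l\,\xi^{-m}S(n;m), \tag{19}
$$

*where $M_j$ is given by (13) and*

$$
S(n;m)=\sum_{k=0}^\infty\binom{n+k-1}k(1-\lambda_{\rm a})^k\sum_{i=0}^k\binom ki(-\xi)^iM_{i-m}. \tag{20}
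$$

*For $n=0$ only the term $k=0$ is present, so $S(0;m)=M_{-m}$.*

*Proof.* The function $F_{\rm P}$ is decreasing, so (18) and (12) bound the left side by $\mathbb E[F_{\rm P}(\tilde\mu)^b]$. By the multinomial theorem, this equals $P_b^{\rm P}$ provided that $\mathbb E[\tilde\mu^{-m}q(\tilde\mu)^{-n}]=S(n;m)$. The binomial series

$$
\tilde\mu^{-m}q(\tilde\mu)^{-n}=\sum_{k\ge0}\binom{n+k-1}k(1-\lambda_{\rm a})^k\,\tilde\mu^{-m}(1-\xi\tilde\mu)^k
$$

has nonnegative terms, so we may take expectations term by term. Expanding the polynomial $(1-\xi\tilde\mu)^k$ then gives (20). ∎

**Remark 1.** Assumption 2 entered Theorems 1 and 3 only through (12). Both theorems therefore hold for arbitrarily dependent activities that are bounded by i.i.d. marks with the law of $\zeta^{\rm D}$. This covers the formulation in [1, Sec. III-D], where independence is imposed on the dominant-system activities.

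**Remark 2.** For numerical evaluation, [1] replaces the law of $\mu^{\rm D}$ by a beta law with the same first two moments. The identity $P_b=\mathbb E[F(\tilde\mu)^b]$ proved above holds for every mark law on $[0,\xi]$, including the one obtained in this way. The replacement itself is an approximation, and we claim the inequalities only for the exact moments $\bar p_m^{\rm D}$.

## V. Discussion

### A. Comparison with Earlier Proofs

| Ingredient | Proof in [1] | Proof here |
|---|---|---|
| Interference integrals | A family of integrals imported from [9] | Mean area (2) and dilation (9) |
| Activity | A separate two-state Markov chain | Ratio of the means in (5) |
| Preemptive system time | Three cases and a double sum of negative binomial terms | Tail identity (16) |
| Finite forms of negative moments | Series manipulations for orders 1 and 2 | Identity (9), for all orders |
| Dominance | Argued informally | Coupling (11)–(12) |

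The final binomial expansions are the same as in [1]. The shortest route that we can assemble from the literature uses the conditioning argument of [4], [5] for the queue and the calculation of [9] for the interference. Relative to that route, the main gain is Lemma 1. The only integrals it evaluates are the two that define $\Gamma(1\pm\delta)$, and the factors $\binom{\delta-1}{m-1}$ appear directly as Taylor coefficients of an area scaling.

### B. Role of the Independence Assumption

One may ask whether the bounds survive under Assumption 1 alone. In that case, the activities of all sources, including the typical one, solve the coupled equations

$$
p_{\mathbf x}=\varphi\Bigl(\prod_{\mathbf x'\ne\mathbf x}\bigl(1-p_{\mathbf x'}u(\mathbf x'-\mathbf z_{\mathbf x})\bigr)\Bigr), \tag{21}
$$

where $\mathbf z_{\mathbf x}$ is the destination of $\mathbf x$. A measurable solution exists. The right side is nondecreasing in the activities, so its iterates from $p\equiv\xi$ decrease, and their limit solves (21) by dominated convergence.

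**Proposition 1.** *Fix $\alpha,\beta,R$ and $\xi,\lambda_{\rm a}\in(0,1)$. Let Assumption 1 hold, and let the activities be a measurable solution of (21). For all sufficiently small $\lambda_{\rm sd}>0$,*

$$
\mathbb E[\bar A_{\rm NP}(\beta;\Phi)]>P_1^{\rm NP}\qquad\text{and}\qquad\mathbb E[\bar A_{\rm P}(\beta;\Phi)]>P_1^{\rm P}.
$$

*Proof.* See Appendix B. ∎

In a sparse network a typical source is almost isolated. An interferer close to the typical link is not, because that link interferes with it and keeps it busy for longer. Independent marks miss this effect. The proposition concerns only the direction of the inequality at low density, and does not contradict the numerical accuracy reported in [1].

## VI. Conclusion

Under time-averaged interference and independent activities, the moment bounds of [1] follow from one renewal cycle, one dilation and one monotone coupling. The same dilation gives finite expressions for the negative integer moments of the success probability. Since the first-moment bound can fail without independence, a natural next problem is a two-step bound that accounts for the effect of a link on its own interferers.

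## Appendix

### A. Proof of Corollary 1

Since $\mu^{\rm D}>0$, the hypothesis gives $\zeta<1$ almost surely. For $p<1$, identity (9) gives

$$
\frac1{1-p\,u(\mathbf x)}=1+\frac p{1-p}\,u\Bigl(\frac{\mathbf x}{(1-p)^{1/\alpha}}\Bigr).
$$

Raise this to the power $n$, subtract $1$, and integrate using (10):

$$
\int\bigl[(1-pu)^{-n}-1\bigr]=-c\sum_{m=1}^n\binom nm\binom{\delta-1}{m-1}(-p)^m(1-p)^{\delta-m}.
$$

All terms have the same sign. For $p=\zeta$, the left side has expectation $-c\,C^{\rm D}(-n)$ by the proof of Lemma 1, which proves (15). For a constant mark, (15) is Pfaff's transformation of the hypergeometric expression in [9, Eq. (4)].

In particular,

$$
C^{\rm D}(-1)=-\mathbb E[\zeta(1-\zeta)^{\delta-1}],\qquad C^{\rm D}(-2)=2C^{\rm D}(-1)-(1-\delta)\,\mathbb E[\zeta^2(1-\zeta)^{\delta-2}].
$$

Substituting $\zeta^2=\zeta-\zeta(1-\zeta)$ gives the forms in [1, Corollaries 1 and 3].

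The same calculation applies to any i.i.d. marks $p<1$ with $\mathbb E[\mu_\Phi^{-2}]<\infty$, and yields

$$
{\rm Var}(\mu_\Phi^{-1})=e^{2\lambda_{\rm sd}c\,\mathbb E[p(1-p)^{\delta-1}]}\Bigl(e^{\lambda_{\rm sd}c(1-\delta)\mathbb E[p^2(1-p)^{\delta-2}]}-1\Bigr).
$$

Both factors are nonnegative and increase with $p$. Since $p_{\mathbf x}\le\zeta_{\mathbf x}$, we get ${\rm Var}(\mu_\Phi^{-1})\le M_{-2}-M_{-1}^2$. Equation (6) completes the proof. ∎

### B. Proof of Proposition 1

Put $p_*=\varphi(1)$ and $\mu_*=\prod_{\mathbf x\in\Phi}(1-p_*u(\mathbf x))$. All activities in (21), and all marks $\zeta_{\mathbf x}$, are at least $p_*$. Hence $\mu_\Phi\le\mu_*$ and $\tilde\mu\le\mu_*$.

The typical source is within distance $\|\mathbf x\|+2R$ of $\mathbf z_{\mathbf x}$. Keep only its factor in (21), and regard $u$ as a function of distance. Since $\varphi$ is strictly decreasing for $\lambda_{\rm a}<1$,

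$$
p_{\mathbf x}\ge p_+(\mathbf x):=\varphi\bigl(1-p_*u(\|\mathbf x\|+2R)\bigr)>p_*.
$$

Define

$$
J_*=\int\frac{p_*u}{1-p_*u},\qquad J_+=\int\frac{p_+u}{1-p_+u},\qquad \tilde J=c\,\mathbb E\bigl[\zeta^{\rm D}(1-\zeta^{\rm D})^{\delta-1}\bigr].
$$

These are finite because $\xi<1$. We have $J_+>J_*$, and neither of these two depends on $\lambda_{\rm sd}$. By (3) and (15),

$$
\mathbb E[\mu_*^{-1}]=e^{\lambda_{\rm sd}J_*},\qquad \mathbb E[\mu_\Phi^{-1}]\ge e^{\lambda_{\rm sd}J_+},\qquad \mathbb E[\tilde\mu^{-1}]=e^{\lambda_{\rm sd}\tilde J}.
$$

As $\lambda_{\rm sd}\to0$, we have $\mathbb E[\mu^{\rm D}]=e^{-\lambda_{\rm sd}c\xi}\to1$, so $\zeta^{\rm D}\to p_*$ in probability. Bounded convergence and (9) give $\tilde J\to c\,p_*(1-p_*)^{\delta-1}=J_*$.

Let $F$ be $F_{\rm NP}$ or $F_{\rm P}$, and let $P_1=\mathbb E[F(\tilde\mu)]$ be the corresponding bound. As a function of $1/\mu$, the function $F$ has slope between $1/\xi$ and $2/\xi$. Indeed, the slope of $F_{\rm NP}$ is $2/\xi$, and that of $F_{\rm P}$ is $1/\xi+(1-\lambda_{\rm a})\xi\mu^2/q(\mu)^2$ with $q(\mu)\ge\xi\mu$. Comparing both $F(\mu_\Phi)$ and $F(\tilde\mu)$ with $F(\mu_*)$, we obtain

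$$
\begin{aligned}
\mathbb E[F(\mu_\Phi)]-P_1&\ge\frac1\xi\bigl(e^{\lambda_{\rm sd}J_+}-e^{\lambda_{\rm sd}J_*}\bigr)-\frac2\xi\bigl(e^{\lambda_{\rm sd}\tilde J}-e^{\lambda_{\rm sd}J_*}\bigr)\\
&=\frac{J_+-J_*}{\xi}\,\lambda_{\rm sd}+o(\lambda_{\rm sd}).
\end{aligned}
$$

This is positive for all sufficiently small $\lambda_{\rm sd}$. ∎
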